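# An Exact Stability Condition for Observer-Based LuGre Friction Compensation with PID Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical LuGre friction observer is guaranteed to work when a certain transfer function is strictly positive real. Ordinary PID controllers violate this requirement, yet they have been reported to work in experiments. This paper replaces it with a necessary and sufficient condition. We consider a single inertia with a known friction model, measured position and velocity, and acceleration feed-forward. The controller is any stabilizing PD or PID law whose derivative gain is too small for passivity. We prove that every reference with bounded velocity is tracked from every initial state if and only if the observer gain does not exceed a threshold $k^*$, given by an explicit sum over odd harmonics. The threshold lies strictly between $\pi/(\pi+2)$ times the Routh–Hurwitz limit at rest and that limit itself, and the lower constant is sharp. Between $k^*$ and the Routh–Hurwitz limit, every nonzero constant speed is stable but a periodic move-and-dwell motion is not. The proof shows that periodic resetting decides stability under arbitrary resetting for a class of linear systems of arbitrary order.

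## 1 Introduction

Friction limits the accuracy of a servo system most severely near rest and at velocity reversals. The LuGre model [1] describes these regimes through the deflection of microscopic bristles. Since the deflection cannot be measured, compensation requires an observer. The observer introduced in [1] copies the bristle dynamics and adds the tracking error, multiplied by a gain $k$. Its convergence proof requires a transfer function formed from the controller to be strictly positive real (SPR).

This requirement has shaped much of the later work. For instance, [2] extends the passivity argument to manipulators, and [3] applies a similar argument to more recent bristle models. In another direction, [4] omits the correction term, and [5] designs a Lyapunov-based observer for a given feedback loop. Odabaş and Morgül [6] propose a standalone observer, largely because a PID controller with a pure integrator cannot meet the SPR condition. They also recall that the experiments in [7] were stable although the condition held only over a limited frequency band, and they identify this as an open gap in the theory.

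Mathematically, the gap is an absolute stability problem of order four with a time-varying gain in $[0,\infty)$. Exact criteria for problems of this kind have been developed in orders two and three; see [8, 9], and [10] for a critical account of order three. To our knowledge, none was available for this loop.

In this paper, we solve the problem for an exactly known LuGre model and every stabilizing PD or PID controller with $\sigma_1K_d<\sigma_0J$. Here $\sigma_0$ and $\sigma_1$ are the bristle stiffness and damping, $J$ is the inertia and $K_d$ is the derivative gain. This is the case in which positive realness fails at high frequencies. We show that all references with bounded velocity are tracked globally **if and only if** $k\le k^*$, where $k^*$ is explicit and satisfies

$$\frac{\pi}{\pi+2}\,k_H<k^*<k_H,\qquad k_H=\frac{K_pK_d-JK_i}{\sigma_0J-\sigma_1K_d}.$$

Hence, a gain margin of 4.3 dB on $k$, computed at rest, can take the place of the SPR condition. For $k<k^*$, the tracking error also stays bounded under any error in the bristle parameters or the Stribeck curve. The other stabilizing PID controllers are covered by passivity, except those with $\sigma_0K_p<\sigma_1K_i$. For these we give only a sufficient condition.

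Section 2 formulates the problem. Section 3 reviews the passivity condition, introduces the new condition and proves that it is exact. Section 4 gives a numerical example, and Section 5 concludes.

## 2 Problem Formulation

Consider the mechanical system

$$\dot\theta=w,\qquad J\dot w=u-F,\tag{1}$$

$$\dot z=w-az,\qquad a=\sigma_0\frac{|w|}{h(w)},\qquad F=\sigma_0z+\sigma_1\dot z+F_vw.\tag{2}$$

Here $J,\sigma_0>0$ and $\sigma_1\ge0$. The Stribeck curve $h$ is any locally Lipschitz function lying between two positive constants. The position $\theta$ and velocity $w$ are measured.

A reference $\theta_r$ is *admissible* if it is $C^2$ and $\dot\theta_r$ is bounded. With $e=\theta-\theta_r$ and $k>0$, the scheme of [1] with a PID controller is

$$\dot{\hat z}=w-a\hat z-ke,\qquad \hat F=\sigma_0\hat z+\sigma_1\dot{\hat z}+F_vw,\tag{3}$$

$$u=-K_pe-K_d\dot e-K_i\xi+\hat F+J\ddot\theta_r,\qquad\dot\xi=e.\tag{4}$$

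Throughout, the controller stabilizes the frictionless system:

$$K_p>0,\qquad K_d>0,\qquad 0\le JK_i<K_pK_d.\tag{5}$$

Let $(p,d,q)=(K_p,K_d,K_i)/J$, $(\gamma,\beta)=k(\sigma_0,\sigma_1)/J$ and $g=\gamma-\beta d$. In the variables $\zeta=(z-\hat z)/k$ and $v=\dot e+\beta\zeta$, we obtain

$$\dot\xi=e,\quad\dot e=v-\beta\zeta,\quad\dot v=-q\xi-pe-dv-g\zeta,\quad\dot\zeta=e-a\zeta.\tag{6}$$

Put $X=(\xi,e,v,\zeta)$, omitting $\xi$ if $q=0$. Let $b$ be the last unit vector and $c=b^\top$. Then (6) reads

$$\dot X=(A-a(t)\,bc)X,\qquad a(t)\ge0.\tag{7}$$

Deleting the last row and column of $A$ gives the frictionless closed-loop matrix $A_0$, which is Hurwitz. Define

$$N(s)=s^3+ds^2+ps+q,\qquad D(s)=N(s)+\beta s+\gamma,$$

$$T(s)=\frac{\sigma_1s+\sigma_0}{Js^2+K_ds+K_p+K_i/s},\qquad G(s)=c(sI-A)^{-1}b=\frac1{s+kT(s)}=\frac{N(s)}{sD(s)}.\tag{8}$$

The characteristic polynomial of $A$ is $sD(s)$ if $q>0$, and $D(s)$ if $q=0$. Note that $e$ and $\dot e=v-\beta\zeta$ are linear functions of $X$ that vanish on $\ker A$.

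We call the scheme *globally tracking* if, for every admissible reference and every initial state, $X$ is bounded and $e,\dot e\to0$. Since $z$ is always bounded, a bound on $X$ also excludes finite escape. Our aim is to find the gains for which the scheme is globally tracking. The symbol $\Gamma$ denotes constants independent of the reference and the initial state.

## 3 Stability Conditions

### 3.1 A Brief Review of the Passivity Condition

For $\omega>0$, $\operatorname{Re}T(j\omega)$ has the sign of

$$(\sigma_0K_p-\sigma_1K_i)-(\sigma_0J-\sigma_1K_d)\omega^2.\tag{9}$$

If $K_i>0$, then $T(0)=0$, so $T$ is never SPR. This zero is harmless, as the following version of the argument in [1] shows.

**Lemma 1.** *If $\sigma_1K_d\ge\sigma_0J$ and $\sigma_0K_p\ge\sigma_1K_i$, the scheme is globally tracking for every $k>0$.*

*Proof.* We have $e=e_0-kT\zeta$, where $e_0$ decays exponentially. Since $T$ is positive real,

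$$\tfrac12\zeta(t)^2+\int_0^ta\zeta^2\le\tfrac12\zeta(0)^2+\|e_0\|_{L_1}\sup_{[0,t]}|\zeta|.$$

Hence $\zeta$, $X$ and $a$ are bounded, and $a\zeta\in L_2$. Also, $D$ is Hurwitz because $g\le0$. Up to decaying terms, $e$ and $\dot e$ are therefore outputs of stable strictly proper filters driven by $a\zeta$, so they tend to zero. ∎

**Remark 1.** The inequality $\sigma_0K_p\ge\sigma_1K_i$ fails only if the integral time $K_p/K_i$ is shorter than the bristle time constant $\sigma_1/\sigma_0$. We do not find the exact threshold in that case, but small gains still work. Let $f$ be the impulse response of $T(s)/s$. Then $e=e_1-kf*\dot\zeta$, with $e_1$ exponentially decaying. The last equation of (6) gives $\int_0^ta|\zeta|\le|\zeta(0)|+\int_0^t|e|$, and so $\int_0^t|\dot\zeta|\le|\zeta(0)|+2\int_0^t|e|$. If $2k\|f\|_{L_1}<1$, it follows that $\dot\zeta\in L_1$. Thus $X$ converges to a point of $\ker A$, and the scheme is globally tracking.

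The serious restriction is $\sigma_1K_d\ge\sigma_0J$, because stiff bristles make this derivative gain very large. From now on, we assume

$$\sigma_1K_d<\sigma_0J,\qquad\text{that is,}\qquad g>0.\tag{10}$$

### 3.2 Proposed Condition

Conditions (5) and (10) imply $\sigma_0K_p>\sigma_1K_i$. Define

$$k_H=\frac{K_pK_d-JK_i}{\sigma_0J-\sigma_1K_d},\qquad\omega_c^2=\frac{\sigma_0K_p-\sigma_1K_i}{\sigma_0J-\sigma_1K_d}.\tag{11}$$

By (9), $\operatorname{Re}T(j\omega)<0$ exactly when $\omega>\omega_c$. The Hurwitz determinant $\Delta=d(p+\beta)-(q+\gamma)$ of $D$ satisfies

$$\Delta=g\,\frac{k_H-k}{k},\qquad\omega_c^2=p+\beta+\frac{\beta\Delta}{g}.\tag{12}$$

Hence $D$ is Hurwitz if and only if $k<k_H$. For such $k$, let

$$R(\omega)=-\frac{4\omega}\pi\sum_{n\ \mathrm{odd}}\operatorname{Re}G(jn\omega)=\frac{4g\omega}\pi\sum_{n\ \mathrm{odd}}\frac{n^2\omega^2-\omega_c^2}{|D(jn\omega)|^2},\qquad\rho(k)=\max_{\omega\ge\omega_c}R(\omega),\tag{13}$$

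where $n=1,3,5,\dots$. Sums over odd harmonics are familiar from Tsypkin's theory of relay oscillations [11]. Positive realness demands $\operatorname{Re}G\ge0$ at every frequency. The proposed condition is only $\rho(k)\le1$.

**Lemma 2.** *The function $\rho$ is continuous and strictly increasing on $(0,k_H)$. The equation $\rho(k)=1$ has a unique solution $k^*$, and*

$$\frac\pi{\pi+2}k_H<k^*<k_H.\tag{14}$$

*For every plant, the infimum of $k^*/k_H$ over controllers satisfying (5) and (10) is $\pi/(\pi+2)$.*

*Proof.* At $k=k_H$ we have $D=(s+d)(s^2+\omega_c^2)$, so

$$\frac{j\omega}{k_HT(j\omega)}=-1-(\omega^2-\omega_c^2)\frac{d+j\omega}{\gamma+j\beta\omega}.$$

The last fraction has positive real part. Consequently,

$$k|T(j\omega)|<\omega\qquad(\omega>\omega_c,\ k\le k_H).\tag{15}$$

For $\omega>\omega_c$, it follows that

$$-\operatorname{Re}G(j\omega)=\frac{-\operatorname{Re}T}{\omega^2/k+2\omega\operatorname{Im}T+k|T|^2}$$

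is positive and strictly increasing in $k$. As $\omega\to\infty$, $R(\omega)\to0$ locally uniformly in $k$. Thus $\rho$ is continuous and strictly increasing. At $k=k_H$, the first term of (13) is unbounded as $\omega\downarrow\omega_c$. Hence $\rho(k)\to\infty$ as $k\uparrow k_H$.

Next, fix $\omega\ge\omega_c$ and put $y_n=n^2\omega^2-p-\beta$. By (12),

$$0\le n^2\omega^2-\omega_c^2\le y_n,\qquad|D(jn\omega)|^2=(\Delta+dy_n)^2+n^2\omega^2y_n^2.$$

For $n=1$, the denominator is at least $2\Delta y_1(d+\omega)$. For $n\ge3$, it is at least $(d^2+9\omega^2)y_n^2$, and $y_n\ge(n^2-1)\omega^2>(n^2-1)\Delta/d$. The numbers $1/(n^2-1)$, for odd $n\ge3$, sum to $1/4$. Therefore,

$$R(\omega)<\frac{4g\omega}{\pi}\left[\frac1{2\Delta(d+\omega)}+\frac d{4\Delta(d^2+9\omega^2)}\right]\le\frac{2g}{\pi\Delta}=\frac2\pi\,\frac k{k_H-k}.$$

This proves the existence of $k^*$ and (14).

For sharpness, take $p=d=\varepsilon^2$, $q=\varepsilon^5$ and $k=\vartheta k_H$ with $0<\vartheta<1$. As $\varepsilon\to0$, we have $g\sim\vartheta\varepsilon^4$, $\Delta\sim(1-\vartheta)\varepsilon^4$ and $\beta=O(\varepsilon^4)$. At $\omega^2=p+\beta+\Delta/\varepsilon$, which exceeds $\omega_c^2$ for small $\varepsilon$, the first term of $R$ tends to $2\vartheta/(\pi(1-\vartheta))$. This limit exceeds $1$ whenever $\vartheta>\pi/(\pi+2)$. ∎

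### 3.3 Reduction to a Reset System

A very fast movement erases the observer error $\zeta$. Its effect on $X$ is the projection $\Pi=I-bc$, which is the reset of a Clegg integrator [12]. For $k<k_H$, define on $\mathcal X_0=\ker c$ the map between two resets,

$$M(t)=\Pi e^{At}|_{\mathcal X_0},\qquad0<t\le\infty,$$

where $M(\infty)$ is the limit. Such maps are standard in reset control [13].

An arbitrary movement acts as an average of resets. Indeed, write (7) as $\dot X=(A-aI)X+a\Pi X$ and iterate the variation of constants formula:

$$X(t)=e^{-\int_0^ta}\sum_{m\ge0}\ \int\limits_{0<t_1<\dots<t_m<t}a(t_1)\cdots a(t_m)\,e^{A(t-t_m)}\Pi\cdots\Pi e^{At_1}X(0)\,dt_1\cdots dt_m.\tag{16}$$

Thus $X(t)=\mathbb E\,Y(t)$, where $Y$ follows $\dot Y=AY$ and is reset by $\Pi$ at the points of a Poisson process of intensity $a(t)$. Here $a(t)$ is the deterministic function generated by the closed-loop solution under study.

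**Lemma 3.** *Let $k<k_H$. Suppose that, in some norm on $\mathcal X_0$, $\|M(t)\|<1$ for all $t\in(0,\infty]$, except possibly at one finite time $\tau$. Then the scheme is globally tracking. If there is no exceptional time, then also*

$$\sup_{t\ge0}|X(t)|+\int_0^\infty(|e|+|\dot e|)\,dt\le\Gamma|X(0)|.\tag{17}$$

*Proof.* By continuity, $\|M(t)\|\le1$ for all $t$. Since $e^{At}$ is bounded, every path satisfies $|Y(t)|\le\Gamma|X(0)|$. Hence $X$ is bounded, and $a\le\bar a$ for some $\bar a$.

Choose $\eta>0$ with $3\eta\bar a<1$. Given the past up to a reset, the next gap lies within $\eta$ of $\{0,\tau\}$ with probability at most $3\eta\bar a$. Almost surely, therefore, one of two cases occurs.

- There are finitely many resets. Then $Y$ converges to a point of $\ker A$.
- Infinitely many gaps lie in a compact subset of $(0,\infty]$ on which $\|M\|<1$. Then $Y\to0$.

Dominated convergence gives $e,\dot e\to0$.

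Suppose there is no exceptional time, and write $\ell_i=\min(s_i,1)$. We claim that, for some $\lambda>0$,

$$\|M(s_m)\cdots M(s_1)\|\le\Gamma e^{-\lambda(\ell_1+\dots+\ell_m)}.\tag{18}$$

Choose $L\ge1$ such that $\|e^{A_0s}\|\le1/4$ for $s\ge L$. Split the product into blocks with $\sum\ell_i\in[L,L+1]$ and a shorter remainder. We have $M(s)=e^{A_0s}+O(s^2)$. Hence, for a small fixed $\eta_0$, a block whose gaps are all at most $\eta_0$ has norm at most $1/2$. Any other block has norm at most $\max_{[\eta_0,\infty]}\|M\|<1$. This proves (18).

Between resets, the components of $Y$ corresponding to $e$ and $\dot e$ decay exponentially. Their integral over a gap $s_i$ is thus at most $\Gamma\ell_i$ times the norm of the state at the start of that gap. Summing with (18) and taking expectations gives (17). ∎

To connect resets with (13), we use the expansion

$$\tanh x=\sum_{n\ \mathrm{odd}}\frac{8x}{4x^2+n^2\pi^2}.\tag{19}$$

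It gives $c\tanh(-At/2)b=-R(\pi/t)$. Since $cb=1$, the rank-one determinant formula yields

$$\det(I+\Pi e^{At})=\det(I+e^{At})\;c(I+e^{At})^{-1}b=\tfrac12\big(1-R(\pi/t)\big)\det(I+e^{At}).\tag{20}$$

The last determinant is positive. Hence, periodic resetting is unstable whenever $R(\pi/t)>1$. It remains to show that otherwise no sequence of resets is unstable.

### 3.4 Periodic Resetting Decides Stability

The argument in this subsection applies to systems of any order. Let

$$G(s)=\sum_i\frac{r_i}{s+\mu_i},\qquad\mathcal Lf=\sum_ir_if(\mu_i),$$

with distinct nodes $\mu_i$, and assume the following.

**(H)** There is one complex pair, $\mu_1=\bar\mu_2=\epsilon+j\omega_d$, with $\epsilon,\omega_d>0$ and $r_2=\bar r_1$. The other nodes are real and nonnegative, have $r_i>0$, and include a positive node. Moreover, $\mathcal L1=1$, $\mathcal L\mu=0$ and $\mathcal L\mu^3>0$.

We rescale time so that $\omega_d=1$. Below, $\sum'$ denotes a sum over the positive real nodes.

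Put $\phi_t(\mu)=\tanh(\mu t/2)$, so that $\mathcal L\phi_t=-R(\pi/t)$. The derivative of $\mathcal L\phi_t$ is $\mathcal L[\mu/(1+\cosh\mu t)]$. It is negative for small $t$, because $\mathcal L\mu=0$ and $\mathcal L\mu^3>0$. At $t=\pi$, it equals

$$\sum{}'r_i\mu_i\left[\frac1{1+\cosh\mu_i\pi}+\frac1{\cosh\epsilon\pi-1}\right]>0.$$

Fix a zero $\tau\in(0,\pi)$ of this derivative. Set $\phi=\phi_\tau$ and $\kappa=-\mathcal L\phi=R(\pi/\tau)$. Then

$$\mathcal L\frac{\mu}{1+\cosh\mu\tau}=0,\qquad\mathcal L(\mu\phi^2)=0.\tag{21}$$

Finally, define

$$Q_-(t)=-\mathcal L(\phi^2/\phi_t),\qquad Q_+(t)=-\mathcal L(\phi^2\phi_t).$$

A node at zero contributes nothing to these sums. Values at $t=\infty$ are limits.

**Lemma 4.** *Under (H), we have $\kappa>0$, $\operatorname{Re}G(j\pi/\tau)<0$ and $Q_+(\tau)>\kappa$. If $\kappa\le1$, then also*

$$\mathcal L\big[(\phi+\kappa)^2\phi_t\big]<0\qquad(0<t\le\tau).\tag{22}$$

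*Proof.* The map $U=\cosh x$ takes the half-strip $S=\{\operatorname{Re}x>0,\ |\operatorname{Im}x|<\pi\}$ conformally onto $\mathbb C\setminus(-\infty,1]$. It takes the upper half $S^+$ of $S$ onto the upper half-plane. For a function $f$ on $S$, let

$$\Lambda f=\sum_{\mu_i\ne0}\frac{r_i\mu_i\tau}{1+U_i}f(\mu_i\tau),\qquad U_i=\cosh\mu_i\tau.$$

By (H) and (21), $\Lambda$ annihilates $1$ and $U$. Its weights at the real nodes are positive.

It follows that $\Lambda$ is a positive combination of the second divided differences, in the variable $U$, at the triples $(U_1,\bar U_1,U_i)$ with $U_i>1$. Indeed, each such difference has weight $|U_i-U_1|^{-2}>0$ at $U_i$. After matching the weights at the real nodes, the remainder is supported on $U_1\neq\bar U_1$ and annihilates $1$ and $U$, so it is zero.

Suppose that $f$ is holomorphic on $S$, real on the real axis, not affine in $U$, and satisfies $\operatorname{Im}f>0$ on $S^+$. The Nevanlinna representation [14] gives

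$$f=c_0+c_1U+\int_{(-\infty,1]}\Big(\frac1{y-U}-\frac y{1+y^2}\Big)\,dm(y)$$

with a nonzero positive measure $m$. Each of the above divided differences is $\int|y-U_1|^{-2}(y-U_i)^{-1}dm(y)<0$. Hence $\Lambda f<0$.

We apply this to four functions:

$$-\kappa=\Lambda\frac{\sinh x}x,\qquad\kappa-Q_+(\tau)=\Lambda\Big[-\frac{2\tanh(x/2)}x\Big],\qquad\frac{\operatorname{Re}G(j\pi/\tau)}{\tau}=\Lambda\frac{1+\cosh x}{x^2+\pi^2},$$

$$\mathcal L\big[(\phi+\kappa)^2\phi_t\big]=\Lambda\Big[2\Big(\sinh\frac x2+\kappa\cosh\frac x2\Big)^2\,\frac{\tanh(tx/2\tau)}x\Big].$$

Each is nonconstant and $o(\cosh x)$ as $x\to+\infty$, so none is affine in $U$. It remains to check that their imaginary parts are positive at $x=x_1+jx_2\in S^+$.

1. For the first function, this is the inequality $x_1\coth x_1>1>x_2\cot x_2$.
2. For the second, it follows from (19), since $\operatorname{Im}x^2>0$.
3. For the third, use $1+\cosh x=2\prod_{n\ \mathrm{odd}}(1+x^2/n^2\pi^2)^2$. All factors have positive arguments, and their sum is $\arg(1+\cosh x)\in(0,\pi)$. Removing one factor leaves an argument in $(0,\pi)$.
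4. For the fourth, $0<\kappa\le1$ gives $\arg(\sinh\frac x2+\kappa\cosh\frac x2)\in[x_2/2,\pi/2)$. Put $y=tx/2\tau$. We have $\arg(\sinh y/y)\in(0,\pi)$, $\arg\cosh y\in(0,\operatorname{Im}y)$ and $\operatorname{Im}(\tanh y/y)<0$. Hence $\arg(\tanh y/y)\in(-x_2/2,0)$, and the total argument lies in $(0,\pi)$. ∎

**Lemma 5.** *Under (H), $Q_-(\tau)=\kappa$, and $Q_-(t)>\kappa$ for every other $t\in(0,\infty]$. Moreover, $Q_+(t)>\kappa$ for $t\in[\tau,\infty]$.*

*Proof.* The equality $Q_-(\tau)=\kappa$ is immediate. Put $m_i=r_i\phi(\mu_i)^2$. Then $\sum m_i\mu_i=0$ by (21), and $m_i>0$ at the positive real nodes.

*Step 1: $0<t<\pi$.* Let $g_\pm(\mu)=1/(\cosh\mu t\pm1)$. Then $\mp Q_\pm'(t)=\sum m_i\mu_ig_\pm(\mu_i)$ and $\operatorname{Im}g_\pm(\mu_1)<0$. For a positive real node, define

$$\Theta_i^\pm(t)=\arg\big(g_\pm(\mu_i)-g_\pm(\mu_1)\big)\in(0,\pi).$$

Using $\sum m_i\mu_i=0$, we obtain

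$$\frac{\mp Q_\pm'(t)}{|\operatorname{Im}g_\pm(\mu_1)|}=2\operatorname{Im}(m_1\mu_1)+\sum{}'m_i\mu_i\cot\Theta_i^\pm(t).\tag{23}$$

We claim that every $\Theta_i^\pm$ is strictly decreasing. With $x=\mu_1t/2$ and $s=\mu_it/2$,

$$\Theta_i^-=\arg\frac{\sinh(x+s)\sinh(x-s)}{\sinh^2x},\qquad\Theta_i^+=\Theta_i^-+2\arg\tanh x.$$

Hence, with $\chi(x)=x\coth x$,

$$t\,\frac{d\Theta_i^-}{dt}=\operatorname{Im}\big[\chi(x+s)+\chi(x-s)-2\chi(x)\big].\tag{24}$$

The function $\chi''(x)=2(x\coth x-1)/\sinh^2x$ is holomorphic on the closed half-strip $\operatorname{Re}x\ge0$, $0\le\operatorname{Im}x\le\pi/2$. It tends to zero at infinity and is real on both axes. On the upper edge,

$$\operatorname{Im}\chi''(y+j\pi/2)=-\pi\tanh y/\cosh^2y<0\qquad(y>0).$$

By the maximum principle, $\operatorname{Im}\chi''<0$ in the interior.

Now write $x=x_1+jx_2$. The function $\psi(y)=\operatorname{Im}\chi''(y+jx_2)$ is odd and is negative for $y>0$. Therefore, the right side of (24) equals

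$$\int_0^\infty\big[(s-|y-x_1|)_+-(s-y-x_1)_+\big]\psi(y)\,dy<0.$$

Also, $t\frac d{dt}\arg\tanh x=\operatorname{Im}(2x/\sinh2x)<0$ by item 1 in the proof of Lemma 4. This proves the claim.

Thus the right side of (23) is strictly increasing. By (21), $Q_-'(\tau)=0$. Hence $Q_-$ strictly decreases on $(0,\tau]$ and strictly increases on $[\tau,\pi]$. Likewise, $Q_+'$ can change sign only from positive to negative, so

$$Q_+(t)\ge\min\{Q_+(\tau),Q_+(\pi)\}\qquad(\tau\le t\le\pi).\tag{25}$$

*Step 2: $t\ge\pi$.* Write $-2m_1=m'+jm''$. Then

$$Q_-(t)=\frac{m'\sinh\epsilon t+m''\sin t}{\cosh\epsilon t-\cos t}-\sum{}'m_i\coth\frac{\mu_it}2,$$

$$Q_+(t)=\frac{m'\sinh\epsilon t-m''\sin t}{\cosh\epsilon t+\cos t}-\sum{}'m_i\tanh\frac{\mu_it}2.$$

The identity $\sum m_i\mu_i=0$ gives $m'\epsilon-m''=\sum'm_i\mu_i>0$. Step 1 gives $Q_->0$ near zero. Taking the limit of $tQ_-(t)$ at zero, we get

$$\frac{m'\epsilon+m''}{1+\epsilon^2}\ge\sum{}'\frac{m_i}{\mu_i}>0.$$

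Hence $|m''|<m'\epsilon$. For $t\ge\pi$, both fractions in the formulas for $Q_\pm$ are therefore at least

$$m'\,\frac{\sinh\epsilon t-\epsilon|\sin t|}{\cosh\epsilon t+1}\ge m'\Big[\tanh\frac{\epsilon t}2-\frac{\epsilon(t-\pi)}{\cosh\epsilon t+1}\Big]\ge m'\tanh\frac{\epsilon\pi}2.$$

The last step uses the concavity of $\tanh$. Both subtracted sums are at most $\sum'm_i\coth(\mu_i\pi/2)$. Consequently, $Q_\pm(t)\ge Q_-(\pi)>\kappa$ on $[\pi,\infty]$. Together with (25) and Lemma 4, this completes the proof. ∎

We now construct a single norm for all the maps $M(t)$. The construction uses the internal symmetry of a scalar transfer function; see [15] for this notion.

**Theorem 1.** *Let $(A,b,c)$ be a minimal realization of a transfer function satisfying (H).*

1. *If $\kappa\le1$, there is a Euclidean norm on $\mathcal X_0$ in which $\|M(t)\|\le1$ for all $t\in(0,\infty]$. The inequality is strict unless $\kappa=1$ and $t=\tau$.*
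2. *If $\kappa>1$, then $M(\tau)$ has a real eigenvalue below $-1$.*

*Proof.* Part 2 follows from (20).

For part 1, note that a similarity between minimal realizations preserves $\Pi$. We may therefore take as states the functions $f$ on the nodes with $f(\bar\mu)=\overline{f(\mu)}$, and set $Af=-\mu f$, $b=1$ and $cf=\mathcal Lf$.

The form $\langle f,f'\rangle=\mathcal L(ff')$ is nondegenerate and has exactly one negative square, which comes from the complex pair. On $\mathcal X_0=\ker\mathcal L$,

$$\langle M(t)f,f'\rangle=\mathcal L(e^{-\mu t}ff'),$$

which is symmetric in $f$ and $f'$. Let

$$f_0=\phi+\kappa\in\mathcal X_0,\qquad\nu=-\langle f_0,f_0\rangle=\kappa^2+Q_-(\infty)>0.$$

Define

$$\|f\|^2=\langle f,f\rangle+\frac2\nu\langle f,f_0\rangle^2,\qquad\Sigma f=f+\frac2\nu\langle f,f_0\rangle f_0.$$

This is a Euclidean norm, with inner product $\langle\Sigma f,f'\rangle$. The reflection $\Sigma$ is an isometry of $\mathcal X_0$, and $\Sigma M(t)$ is self-adjoint. Hence $\|M(t)\|$ is the maximum of $|\langle M(t)f,f\rangle|$ over unit vectors of $\mathcal X_0$. It suffices to prove that

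$$B_\pm(f,f)+\frac2\nu\langle f,f_0\rangle^2\ge0\quad(f\in\mathcal X_0),\qquad B_\pm(f,f')=\mathcal L\big[(1\pm e^{-\mu t})ff'\big].\tag{26}$$

Each form $B_\pm$ has at most one negative square on the full state space. Suppose we find a state $y$ such that

$$B_\pm(f,y)=\langle f,f_0\rangle\quad(f\in\mathcal X_0),\qquad B_\pm(y,y)\le-\nu/2.\tag{27}$$

Then $B_\pm$ is nonnegative on the $B_\pm$-orthogonal complement of $y$. This gives

$$B_\pm(f,f)\ge\frac{B_\pm(f,y)^2}{B_\pm(y,y)},$$

and (26) follows.

If the inequality in (27) is strict, equality in (26) forces $B_\pm(f,y)=B_\pm(f,f)=0$. Then $f$ lies in the kernel of $B_\pm$, so it is supported at the node zero. Since $\mathcal Lf=0$, we get $f=0$.

The required states are as follows. The first identity in (27) holds for each of them because $\mathcal Lf=0$.

- For $B_-$, take $y=\phi/(1-e^{-\mu t})$, with $y(0)=0$. Then $2B_-(y,y)=-\nu+\kappa^2-Q_-(t)$.
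- For $B_+$ and $t\ge\tau$, take $y=\phi/(1+e^{-\mu t})$. Then $2B_+(y,y)=-\nu+\kappa^2-Q_+(t)$.
- For $B_+$ and $t\le\tau$, take $y=f_0/(1+e^{-\mu t})$. Then $2B_+(y,y)=-\nu+\mathcal L(f_0^2\phi_t)$.

Since $\kappa^2\le\kappa$, Lemma 5 and (22) give (27) in each case. The inequality is strict unless $\kappa=1$ and $t=\tau$. ∎

**Remark 2.** The norm need not decrease between resets. This is what allows Theorem 1 to go beyond positive realness and beyond the $H_\beta$ condition of reset control [16], which uses a quadratic function that also decreases during the flow.

### 3.5 Exactness of the Proposed Condition

We return to the friction loop. The realization in (8) is minimal. Indeed, a common root of $N$ and $D$ would be $-\gamma/\beta<-d$, whereas all roots of $N$ have real part at least $-d$. Also, $N(0)\neq0$ when $q>0$.

Theorem 1 will apply when $D$ has complex roots. The other case is elementary.

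**Lemma 6.** *If $k<k_H$ and all roots of $D$ are real, then $\|M(t)\|<1$ on $(0,\infty]$ in a suitable norm.*

*Proof.* Write $D=\prod_{i=1}^3(s+\mu_i)$, where $0<\mu_i<d$. Realize $G$ by letting $\dot x_0$ be the input and setting

$$\dot x_i=\mu_i(x_{i-1}-x_i)\quad(i=1,2,3).$$

The output is $x_0-c_2x_2-c_3x_3$, where

$$c_2=\frac\beta{\mu_1\mu_2}\ge0,\qquad c_3=\frac{\gamma-\beta\mu_3}{\mu_1\mu_2\mu_3}>0,\qquad c_2+c_3=\frac\gamma{q+\gamma}.$$

A reset replaces $x_0$ by $c_2x_2+c_3x_3$. During the flow, each $x_i$ is a convex combination of the initial values, with positive weight on $x_0$. In the coordinates $(x_1,x_2,x_3)$, therefore, $M(t)$ is nonnegative and has a positive third column.

If $q>0$, its row sums are less than one, and we use the maximum norm. If $q=0$, its row sums equal one, and the minimal realization is the quotient by constant vectors. On that quotient, $M(t)$ strictly contracts the norm $\max x_i-\min x_i$. ∎

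**Theorem 2.** *Consider (1)–(4) under (5) and (10). The scheme is globally tracking if and only if $k\le k^*$. Moreover:*

1. *If $k<k^*$, the reference-independent estimate (17) holds.*
2. *If $k>k^*$, some admissible reference with periodic velocity admits a solution whose tracking error is periodic and not identically zero.*
3. *If $k^*<k<k_H$, there is a smooth periodic reference, consisting of short moves separated by rest, along which exact tracking is unstable.*

*Proof.* **Sufficiency.** Let $k\le k^*$. If $D$ has only real roots, apply Lemmas 6 and 3.

Otherwise, $D$ has a complex pair $-\mu_1,-\bar\mu_1$ and a real root $-\alpha$, with $0<\alpha<d$. The residue of $G$ at $-\alpha$ is

$$\frac{\gamma-\beta\alpha}{\alpha|\mu_1-\alpha|^2}>0.$$

If $q>0$, the residue at zero is $q/(q+\gamma)>0$. The expansion $G=s^{-1}-\beta s^{-3}-gs^{-4}+\cdots$ gives $\mathcal L1=1$, $\mathcal L\mu=0$ and $\mathcal L\mu^3=g>0$. Thus (H) holds.

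By Lemma 4, $\operatorname{Re}G(j\pi/\tau)<0$, so $\pi/\tau>\omega_c$ in the original time scale. Hence $\kappa\le\rho(k)\le1$, with $\kappa<1$ if $k<k^*$. Theorem 1 and Lemma 3 give global tracking and part 1.

**Necessity.** Choose a smooth periodic or constant velocity $w$. Suppose that (7), with the corresponding $a(t)$, has a nonzero solution satisfying $X(t+t_0)=-X(t)$. Its component $e$ cannot vanish identically. Otherwise $\zeta$ would keep its sign and so be zero, and (6) would give $X=0$.

Define $\theta=\int w$ and $\theta_r=\theta-e$. Let $z$ solve (2), and put $\hat z=z-k\zeta$. Reversing the derivation of (6) gives a closed-loop solution with tracking error $e$. The reference is $C^2$ and has periodic velocity. For part 2, it is therefore enough to find such a $w$.

First let $k^*<k<k_H$, and choose $t_0$ with $R(\pi/t_0)>1$. Let $\psi\not\equiv0$ be smooth, with zero mean and support in $(0,1)$. Extend $w_\varepsilon(t)=\varepsilon^{-2}\psi(t/\varepsilon)$ from $[0,t_0]$ with period $t_0$.

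As $\varepsilon\to0$, we have $\int_0^\varepsilon a\to\infty$. The transition matrix of $\dot X=-a\,bcX$ is $\Pi+e^{-\int a}bc$, which is uniformly bounded. Hence, the term $AX$ changes the transition over $[0,\varepsilon]$ by only $O(\varepsilon)$. The period map $\Psi$ of (7) thus tends to $e^{At_0}\Pi$. By (20), $\det(I+\Psi)<0$ for small $\varepsilon$.

Consequently, $\Psi$ has a real eigenvalue below $-1$. For the reference $\theta_r=\int w_\varepsilon$, the nonlinear error equation differs from this periodic linear system by $O(|X|^2)$. Lyapunov's first method proves part 3.

Now replace $w_\varepsilon$ by $\vartheta w_\varepsilon$, with $0\le\vartheta\le1$. The determinant $\det(I+\Psi)$ is positive at $\vartheta=0$ and negative at $\vartheta=1$. At an intermediate value, $\Psi$ has the eigenvalue $-1$, as required.

Finally, let $k\ge k_H$. Constant velocities realize every constant $a\ge0$. The characteristic polynomial of (7) is then $sD+aN$, divided by $s$ if $q=0$. At $a=0$, it has nonzero roots in the closed right half-plane, lying on the imaginary axis if $k=k_H$. For large $a$, it is Hurwitz, since one root tends to $-\infty$ and the others tend to the eigenvalues of $A_0$. Zero is never a root when $a>0$. Hence some $a\ge0$ gives a nonzero imaginary root, and the associated sinusoidal solution completes the proof. ∎

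**Remark 3.** Constant-speed tests cannot detect $k^*$. For constant $a>0$, an imaginary root would satisfy $kT(j\omega)=-a-j\omega$. By (9) and (15), this is impossible when $k<k_H$. The system is Hurwitz for large $a$, and hence for all $a>0$. Every nonzero constant speed is therefore locally exponentially stable throughout $k^*<k<k_H$, although global tracking fails there.

The strict condition also gives robustness to identification errors.

**Corollary 1.** *Assume (5), (10) and $k<k^*$. Add $\delta_0+\dot\delta_1$ to the force in (1), where $\delta_0\in C^0$ and $\delta_1\in C^1$ are bounded. Then, for every admissible reference and initial state,*

$$\limsup_{t\to\infty}(|e|+|\dot e|)\le\Gamma(\|\delta_0\|_\infty+\|\delta_1\|_\infty).$$

*In particular, the tracking error stays bounded if the true friction is a LuGre model with any other parameters $\sigma_0',\sigma_1',h'$ and the same $F_v$.*

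*Proof.* Replace $v$ by $v-\delta_1/J$. Then (7) acquires a bounded input in the $e$ and $v$ equations only. This input lies in the stable subspace of $A$, which is $\{\xi=\zeta\}$ when $q>0$.

Along a reset path, its contribution over a gap $s_i$ is at most $\Gamma\ell_i(\|\delta_0\|_\infty+\|\delta_1\|_\infty)$. The sums $\sum_i\ell_i\exp(-\lambda\sum_{l>i}\ell_l)$ are uniformly bounded. Thus (16) and (18) bound the forced response, and $a$ is bounded. For this $a(t)$, the free response contributes nothing to the limit, by the proof of Lemma 3.

For the last statement, let $z'$ be the true deflection, and let $z$ solve the nominal model along the actual velocity. Both are bounded for every velocity. Take $\delta_0=\sigma_0z-\sigma_0'z'$ and $\delta_1=\sigma_1z-\sigma_1'z'$. ∎

## 4 Numerical Example

We evaluate the condition for the motor used in [6], for which $J=0.0022$, $\sigma_0=260$ and $\sigma_1=0.6$ in SI units. The remaining friction parameters do not affect $k^*$. We take the position gains $K_p=15$ and $K_i=1.55$ from [6].

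Positive realness requires $K_d\ge0.953$, which corresponds to a damping ratio of about $2.6$. We choose instead $K_d=0.25$, for a damping ratio of about $0.7$. The passivity argument then certifies no observer gain.

Formula (11) gives $k_H\approx8.88$ and $\omega_c\approx96.1$ rad/s. The bound (14) already guarantees global tracking for $k\le5.4$. Evaluating (13) gives $\rho(7.5)\approx0.90$ and $\rho(7.65)\approx1.02$, so $k^*\approx7.6$.

Near the threshold, the maximum in (13) occurs at about $101$ rad/s. Hence, for $k$ slightly above $k^*$, sufficiently fast moves repeated about every $31$ ms destabilize the loop, even though every nonzero constant speed is stable.

## 5 Conclusion

For stabilizing PD and PID controllers with $\sigma_1K_d<\sigma_0J$, we determined exactly when the classical LuGre compensator, with a known model, tracks all references of bounded velocity. The SPR requirement is unnecessary, and stability at rest and at every constant speed is insufficient. The exact condition is $\rho(k)\le1$. It does not depend on the Stribeck curve, and it always holds when $k\le\pi k_H/(\pi+2)$. The underlying reset theorem applies in any order under hypothesis (H). Exact thresholds remain open for $\sigma_0K_p<\sigma_1K_i$ and for general dynamic controllers.
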